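# LEXICOGRAPHIC BANDITS WITH ONE SCORE PER ARM: THE PRICE OF AN INDEX AND THE VALUE OF REDRAWING IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Classical bandit algorithms score each arm from its own rewards and play the highest score. The best algorithms for lexicographic bandits instead compare arms and eliminate them. Under a trade-off parameter $\lambda$, they pay a factor $\Lambda^i(\lambda)=1+\lambda+\cdots+\lambda^{i-1}$ in the $i$-th of $m$ objectives. We ask whether scoring arms separately can do as well. The answer depends on whether an idle arm may redraw its score. **(i)** If a score changes only when its arm is played, we determine the attainable regret vectors up to a universal constant. No such rule beats linear scalarization, and the price grows as $(1+\lambda)^m$, even when $\Lambda^m(\lambda)$ is bounded. **(ii)** If scores are redrawn every round, the price $\Lambda^i(\lambda)$ is attainable, although no arm sees the clock or another arm's data. With two arms and $O(\log T)$ objectives, redrawing lowers the regret from $\Omega(T/\log T)$ to $O(\sqrt{T\log T})$. **(iii)** Gaussian Thompson sampling redraws its scores but still pays the exponential price, whatever utility it applies to its samples.

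## 1 INTRODUCTION

In a multi-armed bandit, an agent plays one of $K$ arms in each of $T$ rounds and observes only that arm's reward. Most standard solutions are *index policies*: each arm turns its own history into a score, and the agent takes the maximum. Examples include the Gittins rule (Gittins, 1979), MOSS (Audibert & Bubeck, 2009), BayesUCB with a fixed confidence level (Atsidakou et al., 2023), and Thompson sampling (TS) with independent priors.

In a lexicographic bandit, rewards have $m$ coordinates ranked by priority. Anonymous (n.d.) brings BayesUCB and TS to this setting, but neither resulting algorithm plays a highest score. Both feed posterior quantities into an elimination scheme that compares arms one objective at a time. This raises a question:

> *Can an index policy match hierarchical elimination, and does randomizing the index help?*

One might expect the obstacle to be that no real utility represents the lexicographic order (Debreu, 1954). That obstacle disappears once scores are vectors, which we allow. The actual obstacle is statistical. For $\lambda=1$ and $m=4$, consider these eight admissible improvements:

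$$(1,-1,-1,-1),\qquad(0,1,-1,-1),\qquad (0,0,1,-1)\ \text{twice},\qquad(0,0,0,1)\ \text{four times}.$$

Each has size one, yet their sum is $(1,0,0,0)$. An estimation error of $1/8$ per step closes them into a loop, and a score cannot increase all the way around a loop. With $m$ objectives, an error of $2^{1-m}$ is enough.

**Table 1: Regret for long horizons.** Here $\Gamma=\big(\sum_{k=0}^{m-1}(1+\lambda)^{2k}\big)^{1/2}$ and $\lambda>0$ is fixed.

| Method | Scores | Regret | Objective |
|---|---|---|---|
| Elimination (Xue et al., 2025) | none | $\widetilde O(\Lambda^i(\lambda)\sqrt{KT})$ | each $i$ |
| Best frozen index (Theorem 1) | frozen | $\Theta(\Gamma\sqrt{KT})$ | worst |
| RS-GATE (Theorem 2) | redrawn | $\widetilde O(\Lambda^i(\lambda)\sqrt{KT})$ | each $i$ |
| TS with any utility, $K=2$ (Theorem 3) | redrawn | $\widetilde\Omega((1+\lambda)^m\sqrt T/m^7)$ | worst |

We prove three results.

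- One inequality describes, up to a constant, the regret vectors of *frozen* index policies, whose scores stay fixed between pulls. The lower bound assumes no continuity, monotonicity or symmetry.
- An index policy with *redrawn* scores matches the guarantee of hierarchical elimination, up to an additive $\widetilde O(mK^2)$. For $0<\lambda\le1$, it is to our knowledge the first index policy whose price is polynomial in $m$.
- Posterior sampling under the Gaussian prior does not obtain this gain, even with nonlinear or random scalarizations.

## 2 RELATED WORK

**Lexicographic Bandits.** Hüyük & Tekin (2021) obtained priority-based regret of order $T^{2/3}$ without a trade-off assumption. The $\lambda$-based elimination rule is due to Xue et al. (2024). For finitely many arms, it was analyzed with posterior means by Anonymous (n.d.) and with empirical means by Xue et al. (2025).

The closest earlier result is by Xue et al. (2026). For low-rank matrix bandits, they analyze UCB with the weights $(1+\lambda)^{m-i}$ and obtain the factor $\sum_{k<m}(1+\lambda)^k$, which is larger than their factor for elimination. That is a comparison of two upper bounds. Our weights extend theirs to unequal regret budgets, and our lower bound applies to all frozen indices.

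Scalarization for multi-objective bandits goes back to Drugan & Nowé (2013). Paria et al. (2019) combine posterior sampling with random scalarizations.

**Limits of Index Policies.** Banks & Sundaram (1994) showed that no index is exactly optimal under switching costs. Gore & Kalyanakrishnan (2026) study the limits of single-objective indices that lack global timing information. Our indices know $T$, so they can be minimax optimal for one objective.

We borrow several classical ideas. The running minimum of an index is the prevailing charge of Weber (1992). Tversky (1969) observed that lexicographic choice with a tolerance is intransitive. Our median argument is the usual proof of the $3/4$ bound for cycles of independent random variables (Usiskin, 1964). The proof for TS uses geometric waiting times as in Agrawal & Goyal (2012), and the equality in law of a posterior sample and the truth as in Russo & Van Roy (2014).

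## 3 PROBLEM SETTING

**Notation.** Superscripts on vectors index objectives, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. We abbreviate $\Lambda^i(\lambda)$ to $\Lambda^i$ and set $\Lambda^0=0$.

**Model.** There are $K\ge2$ arms. Arm $a$ returns independent rewards from $\mathcal N(\mu(a),\mathrm I_m)$. For $\lambda\ge0$, define

$$C_\lambda=\Big\{v\in\mathbb R^m:\ v^1\ge0,\quad -v^i\le\lambda\max_{j<i}v^j\ \text{ for all } i\ge2\Big\}.$$

An instance is *admissible* if, for some arm $a^*$, every gap $\Delta(a)=\mu(a^*)-\mu(a)$ lies in $C_\lambda\cap[-1,1]^m$. The first nonzero coordinate of a vector in $C_\lambda$ is positive, so $a^*$ is lexicographically optimal. Membership in $C_\lambda$ is assumption (2) of Anonymous (n.d.).

Let $N_a$ be the number of pulls of arm $a$ in $T$ rounds. The regret in objective $i$ is

$$R^i(T)=\sum_a N_a\Delta^i(a).$$

A policy *attains* $B\in(0,\infty)^m$ if $\mathrm E R^i(T)\le B_i$ for all $i$ on every admissible instance.

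**Definition 1 (Index Policy)** *Each arm has an independent private random seed. In every round, each arm makes a fresh, independent draw of a score. The distribution of the score is determined by the arm's label, its seed and its own rewards so far. The arm with the highest score is played.*

The scoring rule may depend on $K,m,\lambda$ and $T$. Scores may be vectors of extended reals, compared lexicographically. We append the arm's label as a last coordinate to break ties.

**Definition 2 (Frozen Index Policy)** *An index policy is frozen if all these distributions are point masses.*

The Gittins rule, MOSS and fixed-confidence BayesUCB are frozen, under any fixed scalarization. Because of the seed, so is a version of TS that resamples only the arm just played.

## 4 ALGORITHMS

### 4.1 Frozen-Score Method: FS-MOSS

Given budgets $B$, define weights backwards from $i=m$ by

$$w_i=\frac1{B_i}+\lambda\sum_{j>i}w_j.\tag{1}$$

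Thus objective $i$ receives enough weight to offset everything that later objectives can gain at its expense. FS-MOSS runs MOSS on the scalar rewards $\langle w,y_t\rangle/\|w\|$, where $y_t$ is the observed reward vector.

**Theorem 1** *Let $T\ge mK$.*

*(i) If $\|w\|\le \dfrac1{40\sqrt{KT}}$, then FS-MOSS attains $B$.*

*(ii) Suppose $\max_iB_i\le \dfrac{T}{150m(1+\lambda)}$. If some frozen index policy attains $B$, then $\|w\|\le\dfrac{100}{\sqrt{KT}}$. This holds even if all means are known to lie in $[-1,1]^m$.*

**Remark 1** If all budgets equal $b$, then $w_i=(1+\lambda)^{m-i}/b$ and $\|w\|=\Gamma/b$. The best worst-objective regret of a frozen policy therefore lies between

$$\min\Big\{\frac{\Gamma\sqrt{KT}}{100},\ \frac T{150m(1+\lambda)}\Big\}\qquad\text{and}\qquad 40\,\Gamma\sqrt{KT}.\tag{2}$$

Within the range of part (ii), the cost cannot be shifted between objectives. For $i\ge2$, Eq. (1) gives $w_1\ge\lambda(1+\lambda)^{i-2}/B_i$. Hence $B_i\ge\lambda(1+\lambda)^{i-2}\sqrt{KT}/100$, whatever the other budgets are.

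### 4.2 Redrawn-Score Method: RS-GATE

RS-GATE makes the maximum of the scores carry out elimination, although no arm ever learns the outcome of a comparison. For $\delta\in(0,1)$, set

$$\ell=\log(6mKT/\delta),\qquad L=\lceil8\ell\rceil,\qquad M=8KL+1+L.$$

Each arm divides *its own pulls* into blocks of length $M$. A block consists of a *run* of $8KL$ pulls, a *gate* of one pull, and a *floor* of $L$ pulls.

Block $s=(e-1)m+i$, where $i\in[m]$, tests objective $i$ in epoch $e$. For this block, let

$$n_e=(e-1)mM+1,\qquad c_e=\sqrt{2\ell/n_e},\qquad\gamma_s=(4\Lambda^i-2)\,c_e.$$

Let $\hat\mu_s(a)$ be the average of objective $i$ over the first $n_e$ rewards of arm $a$.

---
**Algorithm 1** RS-GATE: the score of arm $a$ after $k$ pulls

1. Write $k=(s-1)M+r$ with $0\le r<M$.
2. **Run** ($r<8KL$): return $(s,+\infty)$.
3. **Gate** ($r=8KL$): return $(s,\hat\mu_s(a))$.
4. **Floor** ($r>8KL$): toss a fresh coin that shows heads with probability $1/(2K)$. On heads, return $(+\infty,0)$. On tails, return $(s,\hat\mu_s(a)-\gamma_s)$.
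---

The arm with the best estimate passes the gate first. Its floor score then admits exactly the arms within $\gamma_s$ of it. Those arms land on lower floors of their own, and without the coins they would stay there forever. The coins carry them into the next block, while the rejected arms remain at the gate.

**Theorem 2** *On every admissible instance, with probability at least $1-\delta$, RS-GATE satisfies for all $i\in[m]$*

$$R^i(T)\le\min\Big\{\sum_{\Delta^i(a)>0}\frac{32(\Lambda^i)^2\ell}{\Delta^i(a)},\ \ 6\Lambda^i\sqrt{KT\ell}\Big\}+162\,mK^2\ell.$$

**Remark 2** The gap-dependent term has the same leading constant as Theorem 1 of Anonymous (n.d.). Now take $K=2$, $\lambda=1/2$, $m=1+\lceil\log_{3/2}\sqrt T\rceil$ and $\delta=1/T$. By (2), every frozen index policy has expected regret $\Omega(T/\log T)$ in some objective on some instance. RS-GATE has expected regret $O(\sqrt{T\log T})$ in every objective on every admissible instance.

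### 4.3 Thompson Sampling

TS also redraws its scores. Give the arms independent priors $\mathcal N(0,\sigma_0^2\mathrm I_m)$ with $\sigma_0\ge1$. Let $u(\theta,\omega)$ be any measurable real function, which may depend on $m,\lambda$ and $T$.

In round $t$, *TS with utility $u$* draws $\omega_t$ from a fixed distribution and draws $\tilde\theta_a$ from the posterior of each arm. It plays a maximizer of $u(\tilde\theta_a,\omega_t)$ and breaks ties uniformly. The shared variable $\omega_t$ goes beyond Definition 1 and covers random scalarizations. Lexicographic comparison of the samples agrees almost surely with $u(\theta,\omega)=\theta^1$.

**Theorem 3** *Let $K=2$, $m\ge3$, $\lambda>0$ and $T\ge Cm^6(1+\lambda)^{2m}$, where $C$ is a universal constant. For every $u$, there are an admissible instance and an objective $i$ on which TS with utility $u$ satisfies*

$$\mathrm ER^i(T)\ge c_\lambda\,\frac{(1+\lambda)^m\sqrt T}{m^7\log T}.$$

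*The constant $c_\lambda>0$ depends only on $\lambda$.*

**Remark 3** The bound does not rely on means that are unlikely under the prior. It holds on average over instances in which the law of each arm's mean is within total variation distance $O(1/m)$ of the prior.

## 5 FS-MOSS vs. RS-GATE

**Assumptions.** Both methods know $\lambda$ and $T$, and neither reads the current round number. Some restriction on timing information is needed in Theorem 1(ii). If arms see the clock and the rounds in which they were played, a test can be run without coins. Reserve $K$ rounds, and let each active arm bid $\hat\mu_s(a)$ until it is played and $\hat\mu_s(a)-\gamma_s$ afterwards. Arms that were not played then retire. Theorem 2 shows that private coins can replace this information.

**Implementation.** Under a frozen policy, only the running minimum of an arm's scores affects the order of play. The scores therefore cannot be reset between objectives, and all objectives must share one ranking. RS-GATE lifts the survivors of each test to a higher level together, where a new ranking begins.

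**Theorems.** FS-MOSS is optimal in its class, with no logarithmic loss. RS-GATE removes the exponential factor for $\lambda\le1$, at the cost of an additive term. It proves that the improvement is possible, but its constants are not tuned for practical use.

## 6 CONCLUSION AND FUTURE WORK

Frozen index policies are no stronger than linear scalarization in lexicographic bandits. Redrawn scores recover the guarantee of hierarchical elimination, but Gaussian posterior sampling does not.

Three questions remain. Theorem 1(ii) does not cover indices that vary slowly with the clock, such as UCB1. We do not know whether the additive term in Theorem 2 can be made linear in $K$. Finally, we have not determined the correct polynomial factors in Theorem 3.

## REFERENCES

Agrawal, S. and Goyal, N. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.

Anonymous. Multi-objective bandits with hierarchical preferences: A Thompson sampling approach. Manuscript under review, n.d.

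Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C., and Sanghavi, S. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

Banks, J. and Sundaram, R. Switching costs and the Gittins index. *Econometrica*, 62, 1994.

Debreu, G. Representation of a preference ordering by a numerical function. In *Decision Processes*, 1954.

Drugan, M. and Nowé, A. Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*, 2013.

Gittins, J. Bandit processes and dynamic allocation indices. *JRSS B*, 41, 1979.

Gore, A. and Kalyanakrishnan, S. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.

Hüyük, A. and Tekin, C. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110, 2021.

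Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Paria, B., Kandasamy, K., and Póczos, B. A flexible framework for multi-objective Bayesian optimization using random scalarizations. *UAI*, 2019.

Russo, D. and Van Roy, B. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39, 2014.

Tversky, A. Intransitivity of preferences. *Psychological Review*, 76, 1969.

Usiskin, Z. Max-min probabilities in the voting paradox. *Annals of Mathematical Statistics*, 35, 1964.

Weber, R. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1992.

Xue, B., Cheng, J., Liu, F., Wang, Y., and Zhang, Q. Multiobjective Lipschitz bandits under lexicographic ordering. *AAAI*, 2024.

Xue, B., Wan, Y., Lu, Z., and Zhang, Q. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. arXiv:2511.05802, 2025.

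Xue, B., Cheng, J., Jing, H., Li, H., and Qiu, S. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026.

## A PROOF OF THEOREM 1

In all proofs, the rewards of each arm are drawn in advance, and we call this sequence its *tape*. By Pinsker's inequality,

$$\mathrm{TV}\big(\mathcal N(x,\mathrm I)^{\otimes n},\ \mathcal N(x+z,\mathrm I)^{\otimes n}\big)\le\sqrt n\,\|z\|/2.\tag{3}$$

**Lemma 1** *Every $v\in C_\lambda$ satisfies $\langle w,v\rangle\ge\sum_i(v^i)_+/B_i$.*

**Proof:** Since $(-v^i)_+\le\lambda\sum_{j<i}(v^j)_+$, we have

$$\langle w,v\rangle\ge\sum_j(v^j)_+\Big(w_j-\lambda\sum_{i>j}w_i\Big).$$

The claim follows from Eq. (1). □

**Proof of part (i).** By Lemma 1, $a^*$ is optimal for the scalar rewards. These rewards are Gaussian with variance one, and their gaps are at most $\sqrt m$.

On any 1-sub-Gaussian bandit, the expected regret of MOSS is at most $39\sqrt{KT}$ plus the sum of the gaps (Lattimore & Szepesvári, 2020, Theorem 9.1). Since $T\ge mK$, the total is at most $40\sqrt{KT}$. Lemma 1 then gives $\mathrm ER^i(T)/B_i\le40\|w\|\sqrt{KT}\le1$. □

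For part (ii), fix a frozen policy and put $n=\lfloor T/K\rfloor\ge T/(2K)$. Let $H_a$ be the smallest of the scores that arm $a$ would hold after $0,1,\dots,n-1$ pulls. It depends only on the arm's seed and the first $n$ entries of its tape.

**Lemma 2** *For every arm $a$, we have $T-N_a\ge n\cdot\#\{b:H_b>H_a\}$.*

**Proof:** If $N_a<n$, then $T-N_a\ge n(K-1)$. Otherwise, $a$ is played in some round while its score equals $H_a$. In that round every other arm has a lower score. An arm $b$ with $H_b>H_a$ must therefore already have $n$ pulls. □

**Lemma 3** *Let $g_0,\dots,g_{Q-1}\in C_\lambda\cap[-1,1]^m$ have average $z$, where $\|z\|\le1/(2\sqrt n)$. Set $x_0=0$ and $x_{l+1}=x_l+g_l-z$, so that $x_Q=x_0$. Then there are an index $l$ and an arm $a$ with the following property. If $a$ has mean $x_l+g_l$ and all other arms have mean $x_l$, then $\mathrm E[T-N_a]\ge T/48$.*

**Proof:** Split the arms into two groups $G_0,G_1$, each of size at least $K/3$. Read the indices of $x$ and $g$ modulo $Q$, and those of $G$ modulo 2. For $l$ modulo $2Q$, let $X_l$ have the law of $H_b$ when $b$ is uniform in $G_l$ and has mean $x_l$.

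Each $X_l$ has a median. For vector scores, a quantile is found by taking that quantile of the first coordinate and, if it is an atom, recursing on the conditional law at the rescaled level.

Choose the index $l$ whose median $h$ is largest. Then

$$\Pr(X_l\ge h)\ge\tfrac12,\qquad\Pr(X_{l+1}\le h)\ge\tfrac12.$$

So some $a\in G_{l+1}$ has $\Pr(H_a\le h)\ge1/2$ when its mean is $x_{l+1}$. By (3), this probability is at least $1/4$ when its mean is $x_{l+1}+z=x_l+g_l$.

Give all other arms the mean $x_l$. The variables $H_b$ are independent, and their labels make them distinct. Hence

$$\mathrm E\,\#\{b\in G_l:H_b>H_a\}\ge\frac{|G_l|}2\cdot\frac14\ge\frac K{24}.$$

Lemma 2 gives $\mathrm E[T-N_a]\ge nK/24\ge T/48$. □

**Proof of part (ii).** Suppose that $\|w\|>100/\sqrt{KT}$. For $k\in[m]$, define

$$v_k=h_k\,(0,\dots,0,1,-\lambda,\dots,-\lambda),\qquad h_k=50B_k/T,$$

with the entry 1 in position $k$. Then $v_k\in C_\lambda$ and $\|v_k\|_\infty\le1/(3m)$. Eq. (1) gives $\langle w,v_k\rangle=50/T$ for every $k$.

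The equation $w=\sum_kq_kv_k$ reads $q_jh_j=w_j+\lambda\sum_{k<j}q_kh_k$, so it has a positive solution. Put $p_k=q_k/\sum_jq_j$ and $z=\sum_kp_kv_k$. The vector $z$ is parallel to $w$, and $\langle w,z\rangle=50/T$. Therefore

$$\|z\|=\frac{50}{T\|w\|}<\frac12\sqrt{\frac KT}\le\frac1{2\sqrt n}.$$

Perturb $p$ to a positive rational probability vector, and redefine $z=\sum_kp_kv_k$, keeping $\|z\|<1/(2\sqrt n)$. Let $Q$ be a common denominator of the $p_k$.

Take $Qp_k$ copies of each $v_k$. Give the $j$-th copy of $v_k$ the time stamp $j/p_k$, and list all copies by increasing stamp as $g_0,\dots,g_{Q-1}$. Their average is $z$. Lemma 3 yields an admissible instance in which all suboptimal arms have the same gap $v_k$, for some $k$, and

$$\mathrm ER^k(T)\ge h_kT/48>B_k.$$

So the policy does not attain $B$.

It remains to bound the means. A prefix of the list that ends at stamp $\tau$ contains $r_k\in[\tau p_k-1,\tau p_k]$ copies of $v_k$. Since $\sum_kp_k(v_k-z)=0$,

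$$\|x_l\|_\infty=\Big\|\sum_k(r_k-\tau p_k)(v_k-z)\Big\|_\infty\le m\cdot\frac2{3m}=\frac23.$$

Thus $x_l$ and $x_l+g_l$ lie in $[-1,1]^m$. □

## B PROOF OF THEOREM 2

Define sets, depending only on the tapes, by $\mathcal S_0=[K]$ and

$$\mathcal S_s=\Big\{a\in\mathcal S_{s-1}:\ \hat\mu_s(a)\ge\max_{b\in\mathcal S_{s-1}}\hat\mu_s(b)-\gamma_s\Big\}.$$

Almost surely, none of these comparisons is an equality.

Let every arm toss its coin in every round, including rounds after $T$. A coin is ignored unless its arm is on a floor. Call a round *quiet* if all coins show tails. Let $\mathcal F$ be the event that the following hold for every window of consecutive rounds starting in $[T]$.

- **(a)** In a window of length $KL$, each arm has fewer than $L$ heads.
- **(b)** A window of length $KL$ contains at least $K$ quiet rounds.
- **(c)** In a window of length $8KL$, each arm is the only one with heads at least $L$ times.

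A round is quiet with probability at least $1/2$. A given arm is the only one with heads with probability at least $1/(4K)$. The three counts therefore have means $L/2$, at least $KL/2$, and at least $2L$.

By Chernoff bounds, the respective failure probabilities are at most $e^{-L/6}$, $e^{-KL/16}$ and $e^{-L/4}$. A union bound gives $\Pr(\mathcal F^c)\le3KTe^{-L/8}\le\delta/2$.

**Lemma 4** *On $\mathcal F$, an arm passes gate $s$ within the first $T$ rounds only if it belongs to $\mathcal S_s$.*

**Proof:** Call the system *$s$-aligned* if all arms of $\mathcal S_{s-1}$ are at gate $s$ and all other arms are at earlier gates. A run score beats every gate score of the same block, so the system first becomes 1-aligned.

Suppose the system is $s$-aligned. We show that, unless the horizon ends first, it becomes $(s+1)$-aligned, and that only arms of $\mathcal S_s$ are played in the meantime.

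Let the *leader* maximize $\hat\mu_s$ over $\mathcal S_{s-1}$, and let $f$ be its floor score on tails. At their gates, arms outside $\mathcal S_s$ score below $f$, and arms in $\mathcal S_s$ score above $f$. Every tails score on floor $s$ is at most $f$. Until some arm leaves floor $s$, the leader scores at least $f$, so no arm outside $\mathcal S_s$ is played.

*Passing the gate.* Suppose some arm of $\mathcal S_s$ still waits at the gate and no arm has left the floor. Then an arm on the floor is played only when its own coin shows heads. In each quiet round, a waiting arm of $\mathcal S_s$ passes the gate. By (a) and (b), all of $\mathcal S_s$ passes within $KL$ rounds, before any arm leaves the floor.

*Leaving the floor.* Eventually a first arm leaves the floor and starts run $s+1$. From then on its score has first coordinate at least $s+1$, which blocks all arms outside $\mathcal S_s$. No arm can pass gate $s+1$ in the next $8KL$ rounds, since this takes $8KL+1$ pulls. An arm on the floor is played whenever it alone has heads. By (c), all of $\mathcal S_s$ has left the floor by the end of these rounds.

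*Realigning.* Every arm of $\mathcal S_s$ is now in run $s+1$ or at gate $s+1$. Run scores beat gate scores, so all of them reach the gate before any passes it. □

Let $\mathcal E$ be the event that, for every arm, every objective and every $n\le T$, the average of the first $n$ rewards is within $\sqrt{2\ell/n}$ of its mean. Then $\Pr(\mathcal E^c)\le2mKTe^{-\ell}\le\delta/3$. The next lemma is the elimination argument of Xue et al. (2024).

**Lemma 5** *Assume $\mathcal E$, and let $s=(e-1)m+i$ with $n_e\le T$. Then $a^*\in\mathcal S_s$, and every $a\in\mathcal S_s$ satisfies $\Delta^j(a)\le4\Lambda^jc_e$ for all $j\le i$.*

**Proof:** We use induction on $s$. Every $b\in\mathcal S_{s-1}$ satisfies $-\Delta^i(b)\le4\lambda\Lambda^{i-1}c_e$. For $i=1$, this says $\Delta^1(b)\ge0$. For $i\ge2$, it follows from $\Delta(b)\in C_\lambda$ and the induction hypothesis. Hence

$$\hat\mu_s(b)-\hat\mu_s(a^*)\le(2+4\lambda\Lambda^{i-1})\,c_e=\gamma_s,$$

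so $a^*\in\mathcal S_s$. Any $a\in\mathcal S_s$ has $\hat\mu_s(a)\ge\hat\mu_s(a^*)-\gamma_s$, and thus $\Delta^i(a)\le\gamma_s+2c_e=4\Lambda^ic_e$. The bounds for $j<i$ are inherited from $\mathcal S_{s-1}$. □

To finish the proof, assume $\mathcal E\cap\mathcal F$ and put $N_a'=(N_a-2mM)_+$. If $N_a'>0$, then arm $a$ has completed epoch $e=\lfloor N_a/(mM)\rfloor$, and $N_a'\le n_e\le T$. Lemmas 4 and 5 give

$$\Delta^i(a)\le4\Lambda^i\sqrt{2\ell/N_a'}\qquad\text{for all } i\in[m].$$

Therefore, whenever $\Delta^i(a)>0$,

$$N_a'\Delta^i(a)\le\min\Big\{\frac{32(\Lambda^i)^2\ell}{\Delta^i(a)},\ \ \Lambda^i\sqrt{32\ell N_a'}\Big\}.$$

Sum over these arms and use $\sum_a\sqrt{N_a'}\le\sqrt{KT}$. The remaining pulls contribute at most $2mMK\le162mK^2\ell$, because $M\le9KL$ and $L\le9\ell$. □

## C PROOF OF THEOREM 3

The proof replaces the running minimum $H_a$ by the score of one auxiliary posterior sample. It also needs a loop with few steps. Set

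$$Q=m-1,\qquad\rho=\frac1{10Q},\qquad\varepsilon=\frac{2\rho}{\sqrt T}.$$

**Lemma 6** *There are $Q$ vectors in $C_\lambda$ with average $z=(\varepsilon,0,\dots,0)$ and with entries at most $Q\varepsilon(1+\lambda)^m$ in absolute value. Each has an entry of at least $\lambda\min\{1,\lambda\}(1+\lambda)^{m-3}\varepsilon$.*

**Proof:** Let $h_1=Q\varepsilon$. For $2\le k\le Q$, let $h_k=\lambda\sum_{j<k}h_j=\lambda(1+\lambda)^{k-2}Q\varepsilon$.

The first $Q$ coordinates of the $k$-th vector are $h_k(0,\dots,0,1,-\lambda,\dots,-\lambda)$, with the 1 in position $k$. Its last coordinate is $\lambda h_Q/(Q-1)$ if $k<Q$, and $-\lambda h_Q$ if $k=Q$. These vectors lie in $C_\lambda$, sum to $Qz$ and obey the stated upper bound. Each has an entry of at least $\min\{1,\lambda\}h_Q/Q$. □

Call these vectors $g_0,\dots,g_{Q-1}$, and define the loop $x_l$ as in Lemma 3. The assumption on $T$ gives $\|g_l\|_\infty\le1$ and

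$$\max\{\|x_l\|,\ \|x_l+g_l\|\}\le2m^{5/2}(1+\lambda)^m\varepsilon\le2\rho.\tag{4}$$

Write a TS score as $(u(\tilde\theta,\omega),\xi)$, where $\xi$ is uniform on $[0,1]$ and breaks ties. For a tape of $T$ rewards, draw an auxiliary sample $\theta$ from the posterior given the *whole* tape, and an auxiliary uniform variable $\xi$. The *reference score* of the tape is $H(\omega)=(u(\theta,\omega),\xi)$. The algorithm never uses it.

**Choosing the instance.** Draw $\mu$ from the prior, and draw $\omega$ independently. Given $\mu$, generate independent tapes with means $\mu+x_l$ and reference scores $H_l$. These scores cannot increase all the way around the loop. So some $l$ satisfies $\Pr(H_l(\omega)\ge H_{l+1}(\omega))\ge1/Q$.

Give arm $b$ the mean $\mu+x_l$, and give arm $a$ the mean $\mu+x_l+g_l=\mu+x_{l+1}+z$. This instance is admissible for every $\mu$, with $\Delta(b)=g_l$. By (3),

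$$\Pr\big(H_b(\omega)\ge H_a(\omega)\big)\ge1/Q-\rho=9\rho.$$

Let $\mathcal G$ collect $\mu$, the two tapes and their auxiliary variables. Write $\Pr_\omega$ for probability over $\omega$ with $\mathcal G$ fixed. With probability at least $6\rho$ over $\mathcal G$,

$$\Pr\nolimits_\omega\big(H_b(\omega)\ge H_a(\omega)\big)\ge3\rho.\tag{5}$$

**Calibration.** Given $\mathcal G$ and $\omega$, let $p_j(\omega)$ be the probability that a fresh score of arm $b$ after $j$ pulls exceeds $H_b(\omega)$. Let $q_k(\omega)$ be the probability that a fresh score of arm $a$ after $k$ pulls is below $H_a(\omega)$. Define

$$\bar p_j=\sup\{s:\ \Pr\nolimits_\omega(p_j(\omega)<s)\le\rho\},$$

and define $\bar q_k$ in the same way. Call a count $k$ *regular* if $\bar q_k\ge\rho^2/4$. Set

$$A=\frac{1+\log(T/\rho^2)}{\rho^2},\qquad J=\Big\lfloor\frac{\rho^3T}{16A}\Big\rfloor.$$

If $C$ is large enough, then $1\le J\le T/4$.

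**Lemma 7** *With probability at least $1-5\rho$, we have $\sum_{j<J}1/\bar p_j\le JA$, and at most $T/4$ of the counts $k<T$ are not regular.*

**Proof:** Each statement concerns a single arm. Suppose first that this arm's mean has exactly the prior law. By the tower property, given the first $j$ rewards, the auxiliary sample follows the posterior after $j$ pulls. For fixed $\omega$, the reference score and a fresh score thus have the same atomless conditional law. Hence $p_j(\omega)$ is uniform on $[0,1]$, and so is $q_k(\omega)$. Markov's inequality gives

$$\Pr(\bar p_j<s)\le s/\rho,\qquad\Pr(\bar q_k<s)\le s/\rho.$$

Each of the following events therefore has probability at most $\rho$.

1. Some $j<T$ has $\bar p_j<\rho^2/T$. This follows from a union bound.
2. The sum $\sum_{j<J}\min\{1/\bar p_j,\,T/\rho^2\}$ exceeds $JA$. Integrating the tail bound shows that each term has mean at most $\rho A$, and Markov's inequality applies.
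3. More than $T/4$ counts are not regular. Each count fails with probability at most $\rho/4$, and Markov's inequality applies.

Outside these events, both statements hold. By (3), (4) and $\sigma_0\ge1$, the actual law of each arm's mean is within total variation distance $\rho$ of the prior. This adds at most $2\rho$ to the failure probability. □

**Counting pulls.** With probability at least $\rho$, both (5) and the conclusion of Lemma 7 hold. Fix such a $\mathcal G$.

Consider a round in which $b$ has $j$ pulls and $a$ has a regular count $k$. On a set of $\omega$ of probability at least $3\rho-2\rho=\rho$, we have

$$H_b(\omega)\ge H_a(\omega),\qquad p_j(\omega)\ge\bar p_j,\qquad q_k(\omega)\ge\bar q_k.$$

Given $\omega$, the two fresh scores are independent. So $b$ is played with probability at least $\rho\,\bar p_j\bar q_k\ge\rho^3\bar p_j/4$.

Let $W$ count the rounds in which $b$ has fewer than $J$ pulls and $a$ has a regular count. Comparison with geometric waiting times gives

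$$\mathrm E[W\mid\mathcal G]\le\sum_{j<J}\frac4{\rho^3\bar p_j}\le\frac{4JA}{\rho^3}\le\frac T4.$$

If $N_b<J$, then $a$ is played at more than $3T/4$ distinct counts, so $W\ge T/2$. By Markov's inequality, $\Pr(N_b\ge J\mid\mathcal G)\ge1/2$. Averaging over $\mathcal G$ yields

$$\mathrm EN_b\ge\frac{\rho J}2\ge\frac{cT}{m^6\log T}$$

for a universal constant $c>0$.

Finally, let $i$ be the large coordinate of $g_l$ from Lemma 6. Since $R^i(T)=g_l^iN_b$ and $\varepsilon\ge1/(5m\sqrt T)$, the claimed bound holds on average over $\mu$. It therefore holds for some $\mu$. □
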